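\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ln}{\widehat L_n}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{application}[equation]{Application}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{counterex}[equation]{Counter-example}

\title{Power minorants of the Lorenz curve and the sign of the sampling bias of measures of inequality}
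\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lorenz curve $\Ln$ of an i.i.d.\ sample converges to the Lorenz curve $L$ of the population. A finite sample is commonly believed to understate inequality on average, but there are populations for which it overstates top shares. This article gives a criterion, read on $L$ alone, which guarantees the direction of the bias at every sample size. Incomes are assumed to be positive and to have a finite mean.

In the first part (sections~\ref{s:env}--\ref{s:last}), we prove that sampling preserves power minorants: if $L(u)\ge cu^\gamma$ on $[0,1]$, then $\Exp[\Ln(u)]\ge cu^\gamma$ on $[0,1]$ for every $n$ (theorem~\ref{main}). Neither a density nor a second moment is required.

The second part (sections~\ref{s:app}--\ref{s:weak}) draws the consequences. If $L$ is convex in log-log coordinates, then $\Exp[\Ln]\ge L$ everywhere, for every $n$. This is the case whenever log-income has a log-concave distribution function, and so for the whole generalized beta (second kind), generalized gamma and double Pareto-lognormal families (application~\ref{models}). If the support is unbounded, the density is eventually nonincreasing and the lower tail is polynomially small, then the shares of all small enough top groups are biased downward for every $n$, whatever the body of the distribution (application~\ref{top}). Finally, log-log convexity is the exact threshold in the scale of power means (theorem~\ref{sharp}).
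\end{abstract}

\paragraph{Introduction.} We use the framework of Melot \cite{Mel24}. Let $\M$ be the set of probability measures on $\R_+$ whose mean is finite and nonzero. A measure $\mu\in\M$ has mean $m_\mu$, distribution function $F_\mu$, quantile function $Q_\mu(u)=\min\{x\ge0:F_\mu(x)\ge u\}$ and Lorenz function
\[ L_\mu(p)=\frac1{m_\mu}\int_0^pQ_\mu(u)\dd u . \]
The number $1-L_\mu(p)$ is a \emph{top share}: the share of the resource owned by the richest fraction $1-p$. We drop the index $\mu$ when there is no ambiguity.

Assume $\mu(\{0\})=0$. Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $\mu$, and let $S_j$ be the sum of the $j$ smallest of them. The sample Lorenz function $\Ln$ takes the value $S_j/S_n$ at $j/n$ and is affine between these points. It converges to $L$ uniformly, almost surely (\cite{Gol77}, \cite[application~6.3]{Mel24}).

Convergence does not say on which side the error falls for a given $n$. The numerator is easy to handle, since $\Exp[S_j]\ge nmL(j/n)$ by Jensen's inequality. But the division by the random total can reverse this inequality (counter-example~\ref{three}). Arnold and Villase\~nor \cite{AV15} obtained $\Exp[\Ln]\ge L$ for several parent distributions and noticed that it can fail. Taleb and Douady \cite{TD14} argued that top shares are systematically underestimated. Earlier work is discussed in appendix~\ref{a:earlier}.

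We prove a lower bound for $\Exp[\Ln]$ that does not depend on $n$: the convex envelope of $L$ in log-log coordinates. Wherever $L$ touches this envelope, the sample understates the top share on average. Throughout, statements about the sign of a bias are meant in the weak sense, which allows equality.

Two facts from \cite{Mel24} will be used.
\begin{itemize}
\item Any continuous convex function $[0,1]\to[0,1]$ that fixes $0$ and $1$ is the Lorenz function of a unique distribution of mean $1$. The quantile function of this distribution is its left derivative \cite[proposition~2.4]{Mel24}.
\item Among distributions of mean $1$, pointwise convergence of the Lorenz functions is equivalent to convergence in the Wasserstein metric $\mathrm W_1$, and so implies weak convergence \cite[sections~5.1--5.2]{Mel24}.
\end{itemize}

\part{A lower bound for the expected sample Lorenz curve}

\section{The geometric envelope of a Lorenz curve}\label{s:env}

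\subsection{Definition and elementary properties}

\begin{definition}
Let $\mu\in\M$. A \emph{power minorant} of $L$ is a function $P(u)=cu^\gamma$, with $c>0$ and $\gamma\ge1$, such that $P\le L$ on $[0,1]$. The \emph{geometric envelope} $L^\flat$ is the supremum of the power minorants, or $0$ if there is none. We call $L$ \emph{geometrically convex} if
\[ L(\sqrt{uv})\le\sqrt{L(u)L(v)}\qquad\text{for all }u,v\in(0,1]. \]
\end{definition}

\paragraph{Basic properties.}
\begin{itemize}
\item A power minorant has $c\le1$, since $L(1)=1$.
\item If $F(x)\le Cx^\theta$ for some $C,\theta>0$, then $Q(u)\ge(u/C)^{1/\theta}$, so a power minorant exists.
\item Power minorants correspond to affine minorants of $y\mapsto\log L(e^y)$ on $(-\infty,0]$. The slope of such a minorant is automatically at least $1$, because $L(u)\le u$. So if one exists, $\log L^\flat(e^y)$ is the convex envelope of this function, and the supremum defining $L^\flat(p)$ is attained for $0<p<1$.
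\item A geometrically convex $L$ is positive on $(0,1]$, since $L(u)=0$ would give $L(u^{1/2})=L(u^{1/4})=\dots=0$. Hence $\log L(e^y)$ is convex, and $L^\flat=L$ on $[0,1)$.
\item Where $L>0$, the left slope of $L$ in log-log coordinates is
\begin{equation}\label{elasticity}
e(u)=\frac{uQ(u)}{\int_0^uQ}.
\end{equation}
Geometric convexity thus means that the ratio of a person's income to the mean income of those ranked below is nondecreasing in rank.
\end{itemize}

We record one integration by parts. If $P$ is a power minorant of $L$ and $h$ is bounded and nonincreasing on $[0,u]$, then
\begin{equation}\label{parts}
\int_0^uh\,(L'-P')\ \ge\ h(u)\,\bigl(L(u)-P(u)\bigr).
\end{equation}
Indeed, the difference of the two sides is the integral of $L-P\ge0$ against the positive measure $-\mathrm dh$.

\subsection{Main result and first reductions}

\begin{theorem}\label{main}
Let $\mu\in\M$ with $\mu(\{0\})=0$. For every $n\ge1$ and every $p\in[0,1]$,
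\[ \Exp[\Ln(p)]\ge L^\flat(p). \]
In other words, every power minorant of $L$ is also a minorant of $\Exp[\Ln]$.
\end{theorem}

Power minorants are convex, and $\Exp[\Ln]$ is affine between the points $j/n$. The cases $p=0$ and $p=1$ are trivial. So it suffices to treat $p=j/n$ with $1\le j\le n-1$.

Call $\mu$ \emph{regular} if it is carried by a segment $[x_0,x_1]\subset(0,\infty)$ on which it has a continuous positive density. For such a measure we extend $Q$ to $[0,1]$ by continuity from $(0,1)$.

\begin{lemma}
It suffices to prove theorem~\ref{main} for regular measures.
\end{lemma}

\begin{proof}
Rescale $\mu$ to have mean $1$, and let $P$ be a power minorant of $L$. For $r\ge2$, let $K_r$ be the Bernstein polynomial of $L$ of degree $r$. It is convex and nondecreasing, fixes $0$ and $1$, lies above $L$, and tends to $L$. Put
\[ L_{(r)}(u)=\Bigl(1-\frac1r\Bigr)K_r(u)+\frac{u+u^2}{2r}. \]
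Its first two derivatives are positive on $[0,1]$, so it is the Lorenz function of a regular measure $\mu_{(r)}$ of mean $1$. It has the power minorant $(1-1/r)P$.

As $L_{(r)}\to L$, the measures $\mu_{(r)}^{\otimes n}$ converge weakly to $\mu^{\otimes n}$. The ratio $S_j/S_n$ is a bounded function of the sample, continuous away from the origin. Its expectation therefore converges, and the inequality passes to the limit.
\end{proof}

The case $j\le n-2$ is proved in section~\ref{s:bulk}. The case $j=n-1$ needs a different argument, given in section~\ref{s:last}.

\section{The Lorenz curve under exponential tilting}\label{s:tilt}

For $t\ge0$, put
\[ \varphi(t)=\int e^{-tx}\dd\mu(x),\qquad \mathrm d\mu_t(x)=\frac{e^{-tx}}{\varphi(t)}\dd\mu(x). \]
We write $m_t$, $Q_t$, $L_t$ and $\Exp_t$ for the objects attached to $\mu_t$. Recall that $\varphi'=-m_t\varphi$ and, for bounded $f$, that $\partial_t\Exp_t[f(X)]=-\operatorname{Cov}_t(f(X),X)$.

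\subsection{Removing the random denominator}

The next lemma is an instance of the standard Laplace transform method for self-normalized statistics; see \cite[theorem~1]{PYZ25}.

\begin{lemma}\label{repr}
Let $\mu\in\M$ with $\mu(\{0\})=0$, let $1\le j\le n-1$, and let $B\sim\mathrm{Beta}(j,n-j)$. Then
\[ \Exp[\Ln(j/n)]=\int_0^\infty n\,m_t\,\varphi(t)^n\;\Exp[L_t(B)]\dd t . \]
\end{lemma}

\begin{proof}
From $1/S_n=\int_0^\infty e^{-tS_n}\dd t$ we get $\Exp[S_j/S_n]=\int_0^\infty\varphi(t)^n\Exp_t[S_j]\dd t$. Realize a sample of $\mu_t$ as $Q_t(U_1),\dots,Q_t(U_n)$, with independent uniform ranks $U_i$. An individual is among the $j$ lowest exactly when its rank is below the $j$-th smallest of the $n-1$ other ranks. That order statistic is distributed as $B$. Hence
\[ \Exp_t[S_j]=n\int_0^1Q_t(u)\,\prob(B>u)\dd u=n\,m_t\,\Exp[L_t(B)].\qedhere \]
\end{proof}

The weight $nm_t\varphi^n$ is a probability density, and $\Exp[B]=j/n$. So sampling acts in two steps: a random tilt, then an average around $j/n$. The average raises the Lorenz curve, by convexity. The tilt may lower it, and we have to show that it does not win.

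\subsection{How fast can tilting lower the curve?}

\begin{lemma}\label{deriv}
Let $\mu$ be regular. The function $\lambda(t,u)=\log(L_t(u)/u)$ extends to a $C^1$ function on $[0,\infty)\times[0,1]$, with $\partial_t\lambda(t,0)\ge0$ and $\partial_t\lambda(t,1)=0$. For $0<u<1$,
\begin{equation}\label{dlambda}
-\frac{\partial_t\lambda(t,u)}{m_t}=\frac{uL_t'(u)}{L_t(u)}-L_t'(u)+\frac{1-L_t(u)}{L_t(u)}\int_0^u(L_t')^2-\int_u^1(L_t')^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the implicit function theorem, $Q_t(u)$ is $C^1$ in $(t,u)$. So is the positive function $L_t(u)/u=m_t^{-1}\int_0^1Q_t(uv)\dd v$. We have $\lambda(t,1)=0$ and $\lambda(t,0)=\log(x_0/m_t)$, and $m_t$ decreases with $t$.

Fix $u\in(0,1)$, and put $q=Q_t(u)$ and $b=m_tL_t(u)$. Then $b=uq-\Exp_t[(q-X)_+]$. The derivative of this expression with respect to $q$ vanishes at $q=Q_t(u)$. Therefore
\[ \partial_tb=\operatorname{Cov}_t\bigl((q-X)_+,X\bigr)=qb-\int_0^uQ_t^2-m_t(uq-b). \]
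Also $\partial_tm_t=m_t^2-\int_0^1Q_t^2$. Insert both in $\partial_t\lambda=\partial_tb/b-\partial_tm_t/m_t$ and use $Q_t=m_tL_t'$.
\end{proof}

For $\gamma\ge1$ we always write $a=\gamma-1$, and we define
\[ \Delta_\gamma(\ell)=\frac{a\gamma}{2}\cdot\frac{\ell}{1+a\ell/3}\qquad(\ell\ge0). \]
This function of $\ell$ is nonnegative, nondecreasing and concave.

\begin{proposition}\label{contact}
Let $\mu$ be regular, and let $P(v)=cv^\gamma$ be a power minorant of $L_t$. If $P(u)=L_t(u)$ at some $u\in(0,1)$, then
\[ -\partial_t\lambda(t,u)\le m_t\,\Delta_\gamma(-\log u). \]
\end{proposition}

\begin{proof}
Write $L$ for $L_t$. The two curves are tangent at $u$, so $uL'(u)=\gamma L(u)$. Inequality~\eqref{parts} with $h=-(L'+P')$, and the Cauchy--Schwarz inequality, give respectively
\[ \int_0^u(L')^2\le\int_0^u(P')^2=\frac{\gamma^2}{2\gamma-1}\,\frac{L(u)^2}{u},\qquad \int_u^1(L')^2\ge\frac{(1-L(u))^2}{1-u}. \]
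Put $s=1-u$, $x=1-L(u)/u$ and $T=1-L(u)=s+ux$. Note that
\[ \frac{\gamma^2}{2\gamma-1}=1+\frac{a^2}{2a+1}\le1+\frac a2,\qquad x+(1-x)T-\frac{T^2}s=-\frac{ux^2}s . \]
Hence \eqref{dlambda} yields
\[ -\frac{\partial_t\lambda(t,u)}{m_t}\le\gamma x+\Bigl(1+\frac a2\Bigr)(1-x)T-\frac{T^2}s=ax+\frac a2(1-x)T-\frac{ux^2}s . \]
As $c\le1$, we have $1-u^a\le x\le1$. In this range, the right-hand side is at most $\Delta_\gamma(-\log u)$, by lemma~\ref{loss} in appendix.
\end{proof}

\section{Top groups of at least two individuals}\label{s:bulk}

In this section $\mu$ is regular, $1\le j\le n-2$, $p=j/n$, $\ell=-\log p$ and $B\sim\mathrm{Beta}(j,n-j)$.

Proposition~\ref{contact} only controls $L_t$ at contact points, and these may be far from $p$. We therefore follow the envelope rather than the curve, and set
\[ g(t)=L_t^\flat(p)>0 . \]
The function $g$ is continuous, since $|\log g(t)-\log g(t')|\le\sup_u|\lambda(t,u)-\lambda(t',u)|$. The concavity of $\Delta_\gamma$ is what carries the estimate from the contact points to $p$. We write $D_+$ for the lower right Dini derivative.

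\begin{lemma}\label{dini}
Let $t\ge0$, and let $P(u)=cu^\gamma$ be a power minorant of $L_t$ with $P(p)=g(t)$. Then
\[ D_+g(t)\ge-m_t\,\Delta_\gamma(\ell)\,g(t). \]
\end{lemma}

\begin{proof}
Let $\tau$ be the tangent line of $\Delta_\gamma$ at $\ell$. Its slope is nonnegative, and $\tau\ge\Delta_\gamma\ge0$ on $\R_+$. Fix $\eps>0$. We claim that for all small $h>0$,
\begin{equation}\label{barrier}
L_{t+h}(u)\ge P(u)\exp\bigl(-hm_t[\tau(-\log u)+\eps]\bigr)\qquad\text{for all }u\in(0,1].
\end{equation}
Otherwise, \eqref{barrier} fails along sequences $h_r\downarrow0$ and $u_r\to u\in[0,1]$. By the mean value theorem, there are $t_r\to t$ such that
\[ 0\le\log\frac{L_t(u_r)}{P(u_r)}<h_r\Bigl(-\partial_t\lambda(t_r,u_r)-m_t[\tau(-\log u_r)+\eps]\Bigr). \]
The factor multiplying $h_r$ is thus positive, so $-\partial_t\lambda(t,u)\ge m_t\eps>0$. By lemma~\ref{deriv}, $u$ is neither $0$ nor $1$. Letting $r\to\infty$, we obtain both
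\[ L_t(u)=P(u)\qquad\text{and}\qquad-\partial_t\lambda(t,u)\ge m_t[\Delta_\gamma(-\log u)+\eps]. \]
This contradicts proposition~\ref{contact}, and proves the claim.

Since $\tau$ is affine, the right-hand side of \eqref{barrier} is a power minorant of $L_{t+h}$. Evaluating it at $p$ gives $g(t+h)\ge g(t)\exp(-hm_t[\Delta_\gamma(\ell)+\eps])$. Let $h\to0$, then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main} for $j\le n-2$]
Fix $t$ and choose $P$ as in lemma~\ref{dini}. By lemma~\ref{gain} in appendix,
\[ \Exp[L_t(B)]\ge c\,\Exp[B^\gamma]\ge g(t)\Bigl(1+\frac{\Delta_\gamma(\ell)}n\Bigr). \]
Consider the continuous function
\[ J(t)=\varphi(t)^ng(t)+\int_0^tn\,m_v\,\varphi(v)^n\,\Exp[L_v(B)]\dd v . \]
At every $t\ge0$, the last inequality and lemma~\ref{dini} give
\[ D_+J(t)=\varphi(t)^n\Bigl(D_+g(t)+nm_t\bigl(\Exp[L_t(B)]-g(t)\bigr)\Bigr)\ge0 . \]
So $J$ is nondecreasing. Now $J(0)=L^\flat(p)$. As $t\to\infty$ we have $\varphi(t)\to0$, and $J(t)\to\Exp[\Ln(p)]$ by lemma~\ref{repr}.
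\end{proof}

\section{The share of the richest individual}\label{s:last}

Lemma~\ref{gain} does not cover $j=n-1$. We first settle this case for $L(u)=u^\gamma$, then compare an arbitrary curve with that one.

In this section, $N=n-1\ge1$ and $p=N/n$. Let $V_1,\dots,V_N$ be independent and uniform on $(0,1)$. Given $\gamma=1+a\ge1$, put
\[ \Sigma=V_1^a+\dots+V_N^a,\qquad R=\frac1{1+\Sigma},\qquad r=\Exp[R]. \]

\subsection{Power Lorenz curves}

\begin{lemma}\label{power}
We have $1-r\ge p^\gamma$.
\end{lemma}

\begin{proof}
There is equality if $a=0$, so let $a>0$. We tilt the distribution of $Z=V_1^a$. Let $\varphi$ be its Laplace transform, and write $\Exp_t[Z]=1/\gamma_t$ and $a_t=\gamma_t-1$. Then $\gamma_0=\gamma$ and $a_t\ge a$.

\paragraph{Growth of $\gamma_t$.} On $(0,1)$, the tilted density $f$ is proportional to $z^{1/a-1}e^{-tz}$. The density $f^*$ of $V_1^{a_t}$ is proportional to $z^{1/a_t-1}$ and has the same mean. Since $\log(f/f^*)$ is concave in $\log z$, there are $z_1\le z_2$ in $[0,1]$ such that $(z-z_1)(z-z_2)(f-f^*)\le0$ on $(0,1)$. Integrating gives $\Exp_t[Z^2]\le1/(2a_t+1)$. Hence
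\[ \partial_t\gamma_t=\gamma_t^2\,\Exp_t[Z^2]-1\le\frac{a_t^2}{2a_t+1}\le\frac{a_t}2 . \]

\paragraph{Integration.} Let $\ell=-\log p=\int_N^n\mathrm dv/v\ge1/(n-\frac12)$. Then
\[ p^{-a_t}\ge1+\ell a_t+\frac{\ell^2a_t^2}2\ge1+\frac{a_t}n+\frac{\ell a_t\gamma_t}{2n}. \]
So the function $\psi(t)=e^{-t}\varphi(t)^Np^{\gamma_t}$ satisfies
\[ -\psi'=\psi\Bigl(1+\frac N{\gamma_t}+\ell\,\partial_t\gamma_t\Bigr)\le e^{-t}\varphi^N\frac N{\gamma_t}\,p^{a_t}\Bigl(1+\frac{a_t}n+\frac{\ell a_t\gamma_t}{2n}\Bigr)\le e^{-t}\varphi^N\frac N{\gamma_t}. \]
The last expression is $\Exp[\Sigma e^{-t(1+\Sigma)}]$. Integrating over $t\ge0$ gives $p^\gamma\le\Exp[\Sigma/(1+\Sigma)]=1-r$.
\end{proof}

\subsection{Arbitrary Lorenz curves}

\begin{proof}[Proof of theorem~\ref{main} for $j=n-1$]
Let $\mu$ be regular with mean $1$, so that $Q=L'$. Let $P(u)=cu^\gamma$ be a power minorant of $L$. Let $U$ have density $nu^N$ on $(0,1)$ and be independent of the $V_i$. Up to order, the sample is distributed as $Q(U),Q(UV_1),\dots,Q(UV_N)$.

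\paragraph{Replacing the $N$ lower incomes.} Let $f$ be concave, nondecreasing and $C^1$ on $\R_+$. By \eqref{parts} with $h=f'(Q)$,
\[ \int_0^u\bigl(f(Q)-f(P')\bigr)\ge\int_0^uf'(Q)(Q-P')\ge0 . \]
Given $U$, the variable $\Ln(p)$ is such a function of each lower income. Replacing $Q(UV_i)$ by $P'(UV_i)$, one index at a time, we get
\[ \Exp[\Ln(p)]\ge\Exp\Bigl[\frac1{1+Y/\Sigma}\Bigr],\qquad\text{where }Y=\frac{Q(U)}{c\gamma U^a}. \]
Let $b\ge0$ and $W=U^b(1-R)$. By Cauchy--Schwarz, the last expectation is at least $\Exp[W]^2/\Exp[W^2(1+Y/\Sigma)]$. As $(1-R)/\Sigma=R$, this reads
\begin{equation}\label{cs}
\Exp[\Ln(p)]\ge\frac{(1-r)^2\;\Exp[U^b]^2}{\Exp[(1-R)^2]\,\Exp[U^{2b}]+\Exp[R(1-R)]\,\Exp[U^{2b}Y]} .
\end{equation}

\paragraph{Case $\gamma\le n$.} Take $b=0$. By \eqref{parts} on $[0,1]$ with $h(u)=-u^{n-\gamma}$,
\[ \Exp[Y]=1+\frac n{c\gamma}\int_0^1u^{n-\gamma}(L'-P')\dd u\le1+\frac n\gamma\Bigl(\frac1c-1\Bigr). \]
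Moreover $\Exp[R(1-R)]\le r(1-r)$, and lemma~\ref{power} gives $r\le1-p^\gamma\le\gamma/n$. So the denominator in \eqref{cs} is at most
\[ (1-r)+r(1-r)\,\frac n\gamma\Bigl(\frac1c-1\Bigr)\le\frac{1-r}c . \]
Thus $\Exp[\Ln(p)]\ge c(1-r)\ge cp^\gamma$.

\paragraph{Case $\gamma>n$.} Take $2b=\gamma-n$. Then
\[ \Exp[U^b]=\frac{2n}{n+\gamma},\qquad\Exp[U^{2b}]=\frac n\gamma\le\frac n{c\gamma},\qquad\Exp[U^{2b}Y]=\frac n{c\gamma}. \]
So \eqref{cs} gives $\Exp[\Ln(p)]\ge c(1-r)\cdot4n\gamma/(n+\gamma)^2$. By Cauchy--Schwarz again,
\[ 1-r\ge\frac{\Exp[\Sigma]^2}{\Exp[\Sigma]+\Exp[\Sigma^2]}=\frac N{\gamma+\frac{\gamma^2}{2\gamma-1}+N-1}\ge\frac{2N}{3\gamma+2N-1}. \]
It remains to check that, for $\gamma\ge n$,
\[ \frac{2N}{3\gamma+2N-1}\cdot\frac{4n\gamma}{(n+\gamma)^2}\ge p^\gamma . \]
At $\gamma=n$ this says $(1+1/N)^{N+1}\ge\frac52+\frac1N$, which follows from the first three terms of the binomial formula. For $\gamma\ge n$, the logarithmic derivative of the left-hand side is
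\[ \frac1\gamma-\frac3{3\gamma+2N-1}-\frac2{n+\gamma}\ge-\frac1n\ge\log p . \]
This completes the proof of theorem~\ref{main}.
\end{proof}

\part{The sign of the bias}

\section{Applications of the lower bound}\label{s:app}

\subsection{The whole curve}

\begin{corollary}\label{whole}
Let $\mu\in\M$ have a geometrically convex Lorenz function. Then
\[ \Exp[\Ln(p)]\ge L(p)\qquad\text{for all }n\ge1\text{ and }p\in[0,1]. \]
\end{corollary}

\begin{proof}
Here $L>0$ on $(0,1]$, so $\mu(\{0\})=0$. Moreover $L^\flat=L$ on $[0,1)$. Apply theorem~\ref{main}.
\end{proof}

Being piecewise affine, $\Exp[\Ln]$ then lies above the polygon through the points $(j/n,L(j/n))$. So for these distributions, a sample of size $n$ hides on average at least as much inequality as grouping the population into $n$ quantile classes does.

\begin{application}\label{models}
Let $X\sim\mu\in\M$ be almost surely positive. Assume that $\log X$ has a log-concave distribution function. Then $L$ is geometrically convex, so $\Exp[\Ln]\ge L$ for every $n$. The same holds for the distributions of $X+w$ and $\max(X,w)$, for every $w>0$.
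\end{application}

\begin{proof}
For $u,v\in(0,1)$, the hypothesis gives
\[ F\bigl(\sqrt{Q(u)Q(v)}\bigr)\ge\sqrt{F(Q(u))\,F(Q(v))}\ge\sqrt{uv}. \]
Hence $Q(\sqrt{uv})\le\sqrt{Q(u)Q(v)}$. This inequality is inherited by $Q+w$ and by $\max(Q,w)$. By Cauchy--Schwarz, it passes from a quantile function $Q$ to $mL(u)=u\int_0^1Q(uz)\dd z$.
\end{proof}

The distribution function of a log-concave density is log-concave \cite{Pre73}. So the hypothesis holds for the following models (see \cite{KK03} for background), whenever their mean is finite. Densities are given up to a constant and an affine change of $y$, with $\alpha,\beta>0$.

\begin{center}
\begin{tabular}{ll}
Distribution of $X$ & Density of $\log X$\\\hline
lognormal & $e^{-y^2/2}$\\
Pareto, power function & $e^{-y}\mathbf 1_{y>0}$\\
double Pareto & $\min(e^{-\alpha y},e^{\beta y})$\\
double Pareto-lognormal & the previous one convolved with a Gaussian\\
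generalized gamma (gamma, Weibull, \dots) & $\exp(\alpha y-e^y)$\\
generalized beta of the second kind & $e^{\alpha y}/(1+e^y)^{\alpha+\beta}$\\
\quad(Singh--Maddala, Dagum, Fisk, \dots) &
\end{tabular}
\end{center}

The variables $X+w$ and $\max(X,w)$ model a basic income and a minimum wage. The second one may have an atom.

\subsection{Top shares, with no assumption on the body of the distribution}

Mixtures and distributions with atoms need not have a geometrically convex Lorenz function. Theorem~\ref{main} still applies to them, and the range of top groups obtained below does not depend on $n$.

\begin{application}\label{top}
Let $\mu\in\M$ have unbounded support. Assume that:
\begin{enumerate}[label=(\roman*)]
\item $F(x)=O(x^\theta)$ as $x\to0$, for some $\theta>0$;
\item on some half-line $[A,\infty)$, $\mu$ has a nonincreasing density $f$.
\end{enumerate}
Then there is $p_1<1$ such that
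\[ \Exp[1-\Ln(p)]\le1-L(p)\qquad\text{for all }p\in[p_1,1]\text{ and all }n\ge1. \]
\end{application}

\begin{proof}
Let $M(x)=\int_{[0,x]}z\dd\mu(z)$. The density $f$ is positive, so for $x>A$ the slope \eqref{elasticity} at $u=F(x)$ equals $xF(x)/M(x)$. This tends to infinity. Its logarithmic derivative is, almost everywhere,
\[ \frac1x+\frac{f(x)}{F(x)}-\frac{xf(x)}{M(x)} . \]
This is positive for large $x$, because $x^2f(x)\le\frac83\int_{x/2}^xzf(z)\dd z\to0$. So $e$ is nondecreasing on some interval $[p_0,1)$ with $p_0>0$, and $e(p)\to\infty$ as $p\to1$.

For $p\in(p_0,1)$, the function $P(u)=L(p)(u/p)^{e(p)}$ therefore lies below $L$ on $[p_0,1]$. By (i), $L$ has a power minorant $c_0u^{\gamma_0}$. If $p$ is close enough to $1$, then for all $u\le p_0$,
\[ P(u)\le(p_0/p)^{e(p)}(u/p_0)^{\gamma_0}\le c_0u^{\gamma_0}\le L(u). \]
So $P$ is a power minorant that touches $L$ at $p$, and theorem~\ref{main} applies.
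\end{proof}

For instance, this covers every finite mixture, with unbounded support, of the models in the table and of Dirac masses at positive incomes.

\subsection{Inequality indexes}

\begin{application}
Let $w$ be a finite measure on $(0,1)$. Let $\omega(p,y)\ge0$ be measurable on $(0,1)\times[0,1)$, and convex and nondecreasing in $y$. Put
\[ I(L)=1-\int\omega(p,L(p))\dd w(p). \]
If $\mu\in\M$ has a geometrically convex Lorenz function, then $\Exp[I(\Ln)]\le I(L)$ for every $n$.
\end{application}

\begin{proof}
Use Tonelli's theorem, Jensen's inequality and corollary~\ref{whole}.
\end{proof}

With $w$ the Lebesgue measure, this includes the S-Gini indexes ($\omega=\nu(\nu-1)(1-p)^{\nu-2}y$ with $\nu>1$), the Bonferroni index ($\omega=y/p$) and the Zenga index ($\omega=\frac{1-p}p\cdot\frac y{1-y}$).

\section{Weaker assumptions}\label{s:weak}

\subsection{The envelope cannot be replaced by the curve}

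\begin{counterex}\label{three}
Let $\mu=\frac13\delta_1+\frac23\delta_{10}$ and $n=3$. The richest third of the population owns the share $\frac{10}{21}=\frac{30}{63}$. The expected share of the richest member of the sample is larger:
\[ \frac9{27}\cdot\frac13+\frac6{27}\cdot\frac{10}{12}+\frac{12}{27}\cdot\frac{10}{21}=\frac{32}{63}. \]
By continuity, the strict inequality survives a small smoothing of the two atoms.
\end{counterex}

\subsection{The geometric mean is the threshold}

For $\rho\ne0$, let $\mathcal C_\rho$ be the set of $\mu\in\M$ with $\mu(\{0\})=0$ such that
\[ L(\sqrt{uv})\le\Bigl(\frac{L(u)^\rho+L(v)^\rho}2\Bigr)^{1/\rho}\qquad\text{for all }u,v\in(0,1]. \]
Let $\mathcal C_0$ be the set of $\mu\in\M$ whose Lorenz function is geometrically convex. These classes increase with $\rho$.

\begin{theorem}\label{sharp}
Let $\rho\in\R$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
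\item $\Exp[\Ln]\ge L$ on $[0,1]$ for every $\mu\in\mathcal C_\rho$ and every $n$;
\item $\rho\le0$.
\end{enumerate}
For $\rho>0$, there is $\mu\in\mathcal C_\rho$, carried by a segment of $(0,\infty)$, such that $\Exp[\Ln(1-\frac1n)]<L(1-\frac1n)$ for all large $n$.
\end{theorem}

\begin{proof}
Corollary~\ref{whole} gives (ii)$\implies$(i). It remains to prove the last assertion, and we may assume $0<\rho\le\frac12$.

\paragraph{A second-order expansion.} Let $\mu$ have mean $1$ and variance $\sigma^2$, and be carried by a segment of $(0,\infty)$. Assume that $L$ is smooth near $1$, and put $b=L'(1)$. Let $\bar X$ be the sample mean. We have $\Exp|\bar X-1|^3=O(n^{-3/2})$, so $\Exp[1/\bar X]=1+\sigma^2/n+o(1/n)$.

The largest income is $Q(U)$, where $U$ is the largest of $n$ uniform ranks. Hence
\[ \Exp[b-Q(U)]=\frac{L''(1)}n+O(n^{-2}),\qquad\Exp[(b-Q(U))^2]=O(n^{-2}). \]
By Cauchy--Schwarz, dividing $b-Q(U)$ by $\bar X$ changes its expectation by $O(n^{-3/2})$. Therefore
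\begin{align*}
1-\Exp[\Ln(1-\tfrac1n)]=\Exp\Bigl[\frac{Q(U)}{n\bar X}\Bigr]&=\frac bn+\frac{b\sigma^2-L''(1)}{n^2}+o(n^{-2}),\\
1-L(1-\tfrac1n)&=\frac bn-\frac{L''(1)}{2n^2}+o(n^{-2}).
\end{align*}
So it suffices to find such a measure in $\mathcal C_\rho$ with
\begin{equation}\label{crit}
\int_0^1(L')^2-1>\frac{L''(1)}{2L'(1)} .
\end{equation}

\paragraph{Construction.} Let $y=(1+2\log u)_+$ and $K(u)=y^{1/\rho}$. This function is $C^1$, and it fixes $0$ and $1$. Where $y>0$,
\[ K'(u)=\frac{2y^{1/\rho-1}}{\rho u},\qquad\frac{uK''(u)}{K'(u)}=\frac{2(1/\rho-1)}y-1>0 . \]
So $K$ is a Lorenz function, and $K''(1)/(2K'(1))=1/\rho-3/2$. Moreover,
\[ \int_0^1(K')^2\ge\int_0^1uK'(u)^2\dd u=\frac2{\rho(2-\rho)}\ge\frac1\rho . \]
Thus $K$ satisfies \eqref{crit}. So does $L(u)=(1-\eta)K(u)+\eta u$ for small $\eta>0$, and the corresponding incomes lie in $[\eta,2/\rho]$.

Finally, $L(e^z)^\rho$ is the $\ell^{1/\rho}$-norm of the vector $\bigl((1-\eta)^\rho(1+2z)_+,\ \eta^\rho e^{\rho z}\bigr)$, whose entries are nonnegative and convex in $z$. It is therefore convex in $z$, so $\mu\in\mathcal C_\rho$.
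\end{proof}

For $L(u)=u^{1+a}$, the two sides of \eqref{crit} are $a^2/(2a+1)$ and $a/2$. Their ratio tends to $1$ as $a\to\infty$. For these curves, the loss from tilting and the gain from averaging nearly cancel.

\paragraph{Open questions.} Theorem~\ref{sharp} shows sharpness within one scale of conditions. It does not characterize the distributions for which $\Exp[\Ln]\ge L$. Two other cases are not covered. If $\mu$ has an atom at $0$, there is no power minorant, and our results only apply to the subpopulation with positive incomes. The Hoover index $\max_p(p-L(p))$ is a convex functional of $L$, so corollary~\ref{whole} does not give the sign of its bias. Is it biased downward whenever $\log X$ has a log-concave density?

\begin{thebibliography}{BPZY25}
\bibitem[AV15]{AV15} B.~C. Arnold and J.~A. Villase\~nor. Article on the bias of the sample Lorenz curve, 2015. See also \cite[section~7.3.1]{GWZ25}.
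\bibitem[BPZY25]{BPZY25} B.~Baydil, V.~H. de la Pe\~na, H.~Zou and H.~Yao. Unbiased estimation of the Gini coefficient. \emph{Statist. Probab. Lett.}, 2025.
\bibitem[Del03]{Del03} G.~Deltas. The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Rev. Econ. Stat.} 85 (2003), 226--234.
\bibitem[Dor79]{Dor79} R.~Dorfman. A formula for the Gini coefficient. \emph{Rev. Econ. Stat.} 61 (1979), 146--149.
\bibitem[Gol77]{Gol77} C.~M. Goldie. Convergence theorems for empirical Lorenz curves and their inverses. \emph{Adv. Appl. Probab.} 9 (1977), 765--791.
\bibitem[GWZ25]{GWZ25} N.~Gribkova, M.~Wang and R.~Zitikis. Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.
\bibitem[KK03]{KK03} C.~Kleiber and S.~Kotz. \emph{Statistical Size Distributions in Economics and Actuarial Sciences}. Wiley, 2003.
\bibitem[KN63]{KN63} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.} 13 (1963), 1251--1279.
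\bibitem[Mel24]{Mel24} V.~Melot. Alternate definitions of Gini, Hoover and Lorenz measures of inequalities and convergence with respect to the Wasserstein $\mathrm W_1$ metric. arXiv:2409.12502.
\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem[PYZ25]{PYZ25} V.~H. de la Pe\~na, H.~Yao and H.~Zou. A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428.
\bibitem[TD14]{TD14} N.~N. Taleb and R.~Douady. On the super-additivity and estimation biases of quantile contributions. arXiv:1405.1791.
\bibitem[VS26a]{VS26a} R.~Vila and H.~Saulo. On the bias of the Hoover index estimator: results for the gamma distribution. arXiv:2601.03059.
\bibitem[VS26b]{VS26b} R.~Vila and H.~Saulo. Bias analysis of a linear order-statistic inequality index estimator: unbiasedness under gamma populations. arXiv:2602.14861.
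\bibitem[Zag83]{Zag83} D.~Zagier. Inequalities for the Gini coefficient of composite populations. \emph{J. Math. Econom.} 12 (1983), 103--118.
\end{thebibliography}

\appendix
\part*{Appendices}

\section{Two elementary inequalities}

Recall that $\gamma=1+a\ge1$. The function $\Delta_\gamma$ lies between the loss from tilting and the gain from averaging.

\subsection{The loss from tilting}

\begin{lemma}\label{loss}
Let $\ell>0$, $u=e^{-\ell}$, $s=1-u$, $x\in[1-u^a,1]$ and $T=s+ux$. Then
\[ ax+\frac a2(1-x)T-\frac{ux^2}s\le\Delta_\gamma(\ell). \]
\end{lemma}

\begin{proof}
This is clear if $a=0$. Otherwise put $z=a\ell$, so that $x\ge1-e^{-z}$. After multiplication by $2/a$, the claim reads
\[ 2x+(1-x)T-\frac{2x^2}{a(e^\ell-1)}\le\frac{3(z+\ell)}{3+z}. \]
If $\ell\ge2$, the left-hand side is at most $2$ and the right-hand side is at least $2$.

Let $\ell\le2$. We have $T=x+s(1-x)\le x+\ell(1-x)$. Also $1/(e^\ell-1)\ge1/\ell-1/2$, which is the inequality $\tanh(\ell/2)\le\ell/2$. So it suffices to prove
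\[ 3x-x^2+\ell(1-x)^2-(2-\ell)\frac{x^2}z\le\frac{3(z+\ell)}{3+z}. \]
For fixed $x$ and $z$, both sides are affine in $\ell$, so we only need to check $\ell=2$ and $\ell=0$. At $\ell=2$, the left-hand side is $2-x+x^2\le2$. At $\ell=0$, the claim is
\[ q(x):=3x-\Bigl(1+\frac2z\Bigr)x^2\le\frac{3z}{3+z}. \]
The maximum of $q$ is $9z/(4z+8)$, attained at $3z/(4+2z)$. This settles the case $z\ge1$. If $z\le1$, then
\[ x\ge1-\frac1{1+z+z^2/2}\ge\frac{3z}{3+2z}, \]
and this last point lies to the right of the maximizer. Hence
\[ q(x)\le q\Bigl(\frac{3z}{3+2z}\Bigr)=\frac{9z(1+z)}{(3+2z)^2}\le\frac{3z}{3+z}, \]
because $(3+2z)^2-3(1+z)(3+z)=z^2$.
\end{proof}

\subsection{The gain from averaging}

\begin{lemma}\label{gain}
Let $1\le j\le n-2$, $p=j/n$, $\ell=-\log p$ and $B\sim\mathrm{Beta}(j,n-j)$. Then
\[ \Exp[B^\gamma]\ge p^\gamma\exp\Bigl(\frac{\Delta_\gamma(\ell)}n\Bigr)\ge p^\gamma\Bigl(1+\frac{\Delta_\gamma(\ell)}n\Bigr). \]
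\end{lemma}

\begin{proof}
Sums and products run over $j\le i\le n-1$. Put $d_i=\log(1+1/i)$ and $y_i=i+\frac23$, so that $\sum d_i=\ell$. Since $\Exp[B^\gamma]=\prod i/(i+\gamma)$,
\[ \log\frac{\Exp[B^\gamma]}{p^\gamma}=\sum\Bigl(\gamma d_i-\log\Bigl(1+\frac\gamma i\Bigr)\Bigr)=a\gamma\sum\int_0^1\frac{v\dd v}{(i+v)(i+\gamma v)}\ge\frac{a\gamma}2\sum\frac1{y_i(y_i+2a/3)} . \]
The last step is Jensen's inequality for the density $2v$, whose mean is $\frac23$. It now suffices to show that $d_iy_i(y_i+2a/3)\le n(1+a\ell/3)$ for each $i$. This follows from the two bounds
\[ d_iy_i^2\le n\qquad\text{and}\qquad2d_iy_i\le n\ell . \]

The same use of Jensen's inequality gives $\frac1i-d_i=\int_0^1\frac{v\dd v}{i(i+v)}\ge\frac1{2iy_i}$, that is, $d_iy_i\le1+\frac1{6i}$. Hence $d_iy_i^2\le i+\frac56+\frac1{9i}\le i+1\le n$, which is the first bound. For the second, we use $n\ge j+2$:
\[ n\ell\ge(j+2)\log\frac{j+2}j\ge\frac{2(j+2)}{j+1}\ge2+\frac1{3i}\ge2d_iy_i .\qedhere \]
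\end{proof}

\section{Motivation and earlier work on the bias}\label{a:earlier}

Most of the literature concerns the Gini coefficient. Deltas \cite{Del03} documented its downward bias for several common distributions. For this index the sign is not a difficult matter. Dorfman's formula $G=1-\int(1-F)^2/\int(1-F)$ \cite{Dor79} shows that $G$ is concave under mixtures (compare \cite{Zag83}), so Jensen's inequality applies to the plug-in estimator. Counter-example~\ref{three} rules out such an argument for top shares.

Recent work gives exact expressions for the bias. Baydil, de la Pe\~na, Zou and Yao \cite{BPZY25} show that the sample Gini coefficient, multiplied by $n/(n-1)$, is unbiased for gamma populations. A general tilting formula is given in \cite{PYZ25}. Vila and Saulo treat the Hoover index \cite{VS26a} and indexes built from order statistics \cite{VS26b}, with explicit conclusions for gamma populations. Lemma~\ref{repr} belongs to this line of work.

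For the Lorenz curve itself, the closest work is that of Arnold and Villase\~nor \cite{AV15}. They give sufficient conditions for a positive bias, and an example of negative bias. We know this work only through its abstract, and do not compare its conditions with ours. The question is also discussed in \cite[section~7.3.1]{GWZ25}. Taleb and Douady \cite{TD14} show by simulation that the bias of top shares can be large for Pareto populations. They also assert its sign without a shape assumption; section~\ref{s:weak} shows that one is needed for the top shares of the sample Lorenz curve.

When $L_t\ge L$ for all $t$, as for gamma distributions, the inequality $\Exp[\Ln]\ge L$ follows at once from lemma~\ref{repr} and Jensen's inequality. We claim no novelty for individual families of this kind. To our knowledge, the envelope bound of theorem~\ref{main}, the general criteria of section~\ref{s:app} and the threshold of theorem~\ref{sharp} are new. Among the tools, the sign-change argument in lemma~\ref{power} is the cut criterion of Karlin and Novikoff \cite{KN63}, and the touching argument in lemma~\ref{dini} is the usual one from maximum principles.

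\end{document}
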